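\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsthm,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\exit}{\mathrm{Exit}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}

\title[The Order of Accumulating Mutations]{Noisy, Undated Genotypes Determine the Order of Accumulating Mutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Conjunctive Bayesian networks describe the accumulation of mutations by a partial order and a waiting time for each mutation. They are fitted to genotypes that are read once, at an unknown time, and with errors. We prove that such data determine the partial order. The waiting times may have any unknown log-concave densities that are positive on $(0,\infty)$, the sampling time may have any unknown distribution with at least three support points, and no genericity is assumed. If the unknown false positive and false negative probabilities are common to all loci, every poset on $n\ge5$ mutations is identifiable from the four-locus marginals. If they vary between loci, the poset is recovered apart from at most four pairs at its two ends, where ambiguity can really occur. For exponential waiting times and a separation parameter $\delta$, a polynomial time algorithm achieves this from $\delta^{-O(1)}\log n$ genotypes. In contrast to the order, the rates are generically not identifiable when the sampling distribution is unknown.
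\end{abstract}

\maketitle

\section{Introduction}

A tumor acquires its driver mutations over many years, and a virus population under therapy acquires resistance mutations over months. In both cases some mutations appear only after certain others are in place. This order is seldom observed directly. The usual data consist of one genotype from each of many patients, taken an unknown time after the process began and read with errors.

\citet{BS} introduced the continuous time conjunctive Bayesian network (CT-CBN) in order to learn the order constraints from such data. The constraints form a partially ordered set (poset), each mutation has an exponential waiting time, and the process is censored at an exponential sampling time. For exact data they showed that the maximum likelihood poset is the largest compatible one. They also pointed out that this estimate retains few relations when the data are noisy. They treated noise by a tolerance threshold, combined with an EM algorithm whose cost grows with the lattice of genotypes.

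\citet{Gerstung} added independent observation errors to the model and searched over posets by simulated annealing. Monte Carlo EM has since made larger posets accessible \citep{Montazeri,Posada}. As far as we know, these methods come with no recovery guarantee, and it has not been shown that the distribution of the noisy data determines the poset at all. There are two obstacles. Errors give every genotype positive probability, and the shared sampling time makes any two mutations positively correlated, whether or not they are ordered.

In this paper, we prove that the poset is determined, and that neither exponential assumption is needed for this. With error probabilities common to all loci, the result holds for every poset on at least five mutations and at every parameter value. With locus-specific errors, it holds for every poset in which no mutation precedes, or follows, all but at most one of the others. For the remaining posets at most four pairs are in doubt (Theorem~\ref{thm:main}). The proof gives a test on four loci at a time. For well separated models, the test recovers the poset in polynomial time from a number of genotypes that is logarithmic in the number of mutations (Theorem~\ref{thm:alg}).

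The closest earlier guarantees concern trees. \citet{SB} showed that the oncogenetic trees of \citet{Desper} can be reconstructed when errors are sufficiently rare, and \citet{Loohuis} analyzed a tree estimator under uniform noise. \citet{Labouriau} recovers an accumulation tree, up to its root, from a conditional independence graph, and notes that measurement error destroys this graph. Tree Ising models with unknown unequal noise are identifiable up to exchanging leaves with their neighbors \citep{KSC,CGZ}, and our exceptional pairs are analogous to those exchanges. Noisy order ideals also occur in psychometrics. There the hidden distribution is unrestricted, and the parameters can fail to be identifiable \citep{Spoto}, while positive results use several items per hidden attribute \citep{GX}. In our setting each mutation is read only once.

Our test is a rank condition on a flattening of the observed distribution, a familiar tool for hidden variable models \citep{AMR}. The main task is to show that it is never satisfied by accident. We do this with a correlation inequality, which says that the binomials defining the discrete conjunctive Bayesian network \citep{BES} have a fixed sign in continuous time.

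The model and the test are defined in Section~2, and the inequalities are proved in Section~3. Section~4 contains the identifiability theorem and Section~5 the algorithm. Section~6 treats the rates, and Section~7 discusses the limits of the results.

\section{Hidden Conjunctive Bayesian Networks}

In this section, we define the model, the test, and the pairs of mutations that need separate treatment.

Let $P$ be a poset on the set of mutations $[n]=\{1,\dots,n\}$. If $k\prec i$, we call $k$ a predecessor of $i$ and $i$ a successor of $k$. We write $\dn i=\{k:k\preceq i\}$ and $\up i=\{k:k\succeq i\}$. An \emph{ideal} is a subset that is closed downward, and $J(P)$ is the lattice of ideals.

Let $Z_1,\dots,Z_n$ be independent waiting times. We assume that $Z_i$ has a log-concave density $g_i$ that is positive exactly on $(0,\infty)$. Examples are the exponential distributions, and the gamma and Weibull distributions with shape at least one. We write $F_i$ for the distribution function of $Z_i$ and put $\bar F_i=1-F_i$. Log-concavity will be used in the form
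\begin{equation}\label{eq:lc}
g_i(b)\,g_i(c)\ge g_i(a)\,g_i(d)\qquad\text{if } b,c\in[a,d] \text{ and } b+c=a+d .
\end{equation}
Mutation $i$ occurs at time
\[
X_i=M_i+Z_i,\qquad M_i=\max_{k\prec i}X_k,
\]
where $M_i=0$ if $i$ is minimal.

The sampling time $T\in(0,\infty)$ is independent of the $Z_i$, and its distribution $\mu$ has at least three support points. The true genotype is given by $G_i=\mathbf 1\{X_i\le T\}$. It is always an ideal, and every ideal has positive probability. We observe binary variables $Y_1,\dots,Y_n$ that are independent given $G$, with
\[
\Prob(Y_i=1\mid G)=\alpha_i+\kappa_iG_i,\qquad \kappa_i=1-\alpha_i-\beta_i>0 .
\]
Here $\alpha_i\ge0$ and $\beta_i\ge0$ are the false positive and false negative probabilities. We call this model a \emph{hidden CBN}. Its errors are \emph{uniform} if $\alpha_i=\alpha$ and $\beta_i=\beta$ for all $i$. The poset, the $g_i$, $\mu$, and the error probabilities are all unknown.

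The censored CT-CBN of \citet{BS} is the case $Z_i\sim\Exp(\lambda_i)$, $T\sim\Exp(1)$, and $\alpha=\beta=0$. The model of \citet{Gerstung} allows $\alpha=\beta<1/2$.

We now describe the test. Fix distinct mutations $i$ and $j$, and call the others \emph{outer}. For $c,d\in[0,1]$, let
\[
D_{ij}(c,d)=\max_A\Bigl|\,\bbe\Bigl[(Y_i-c)(Y_j-d)\prod_{k\in A}Y_k\Bigr]\Bigr|,
\]
where $A$ ranges over the sets of at most two outer mutations. We say that $(c,d)$ \emph{certifies} the ordered pair $(i,j)$ if
\[
c\ge\bbe Y_i,\qquad d\le\bbe Y_j,\qquad D_{ij}(c,d)=0 .
\]
This condition depends only on the four-locus marginals of $Y$. A function $f$ of $(G_i,G_j)$ is an \emph{annihilator} if $\bbe[fh]=0$ for every function $h$ of at most two outer variables $G_k$.

\begin{prop}\label{prop:test}
Put $f_i(G_i)=\alpha_i+\kappa_iG_i-c$ and $f_j(G_j)=\alpha_j+\kappa_jG_j-d$. If $(c,d)$ certifies $(i,j)$, then $f=f_i(G_i)f_j(G_j)$ is an annihilator and $f_i(0)f_j(1)\ne0$. If $i\prec j$, then $(1-\beta_i,\alpha_j)$ certifies $(i,j)$.
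\end{prop}

\begin{proof}
The expectation in $D_{ij}$ equals $\bbe[f\prod_{k\in A}(\alpha_k+\kappa_kG_k)]$. As $A$ ranges over the subsets of $\{k,l\}$, these products span the functions of $(G_k,G_l)$. Moreover,
\[
-f_i(0)\ge\kappa_i\Prob(G_i=1)>0,\qquad f_j(1)\ge\kappa_j\Prob(G_j=0)>0 .
\]
For $(c,d)=(1-\beta_i,\alpha_j)$, the two required inequalities hold, and $f=-\kappa_i\kappa_j(1-G_i)G_j$ vanishes when $i\prec j$.
\end{proof}

Our aim is the converse of the last statement. It can fail only at the following pairs.

\begin{defn}
An ordered pair $(i,j)$ is \emph{exceptional} if one of these conditions holds:
\begin{enumerate}
\item[(E1)] $\dn j=P\setminus\{i\}$;
\item[(E2)] $\up i=P\setminus\{j\}$;
\item[(E3)] there is a minimal $k$ with $\up k=P\setminus\{j\}$, and $i$ is the only mutation whose predecessors are exactly $j$ and $k$.
\end{enumerate}
A mutation is \emph{dominant} if it has at least $n-2$ predecessors or at least $n-2$ successors.
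\end{defn}

A poset without a dominant mutation has no exceptional pairs. In general, we regard the exceptional pairs as the edges of a simple undirected graph on $[n]$.

\begin{lem}\label{lem:graph}
For $n\ge5$, this graph has at most four edges, and every vertex has degree at most two.
\end{lem}

\begin{proof}
Suppose that $(i,j)$ and $(i',j')$ satisfy (E1) and $j\ne j'$. Since $|\dn j|=|\dn j'|$, the mutations $j$ and $j'$ are incomparable, so $j'=i$ and $j=i'$. Thus (E1) gives at most one edge, and dually so does (E2).

Suppose that $(i,j)$ satisfies (E3). Then $\{j,k\}$ is the (E2) edge, and this edge determines $i$. Hence all (E2) and (E3) edges lie in the triangle $\{i,j,k\}$. An endpoint of the (E1) edge is maximal or has $n-2\ge3$ predecessors, so it is neither $j$ nor $k$. The vertex $i$ meets two edges of the triangle only if also $\up j=P\setminus\{k\}$. In that case $i$ is the least element of $P\setminus\{j,k\}$, so it is not an endpoint of the (E1) edge either.
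\end{proof}

\begin{ex}\label{ex:hiv}
The HIV poset fitted by \citet{BS} has $n=7$. It consists of the chain $\mathrm{215Y}\prec\mathrm{41L}\prec\mathrm{210W}$ and the rhombus $\mathrm{70R}\prec\mathrm{67N},\mathrm{219Q}\prec\mathrm{69D}$. No mutation has more than three predecessors or three successors, so none is dominant. Their three cancer posets have no dominant mutation either.
\end{ex}

\begin{ex}\label{ex:swap}
With locus-specific errors, some exception is unavoidable. Suppose that $j$ is the least element of $P$ and $i$ is the least element of $P\setminus\{j\}$. Put $\pi=\Prob(G_j=1\mid G_i=0)$. Given $G_i$ and the outer $G_k$, the variables $Y_i$ and $Y_j$ are independent. Their means are $(\alpha_i,\alpha_j+\kappa_j\pi)$ if $G_i=0$, and $(1-\beta_i,1-\beta_j)$ if $G_i=1$. Now exchange the positions and the waiting time densities of $i$ and $j$, keep $\beta_i$ and $\beta_j$, and set
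\[
\alpha_j'=\alpha_j+\kappa_j\pi,\qquad \alpha_i'=\frac{\alpha_i-(1-\beta_i)\pi}{1-\pi}.
\]
Whenever $\alpha_i\ge(1-\beta_i)\pi$, this is a hidden CBN with a different poset and the same distribution of $Y$. For exponential waiting and sampling times, $\pi=\lambda_j/(1+\lambda_i+\lambda_j)$, so this happens on a nonempty open set of parameters.
\end{ex}

\section{Correlation Inequalities}

For $A\subseteq[n]$, let $q(A)$ be the probability that $G_i=1$ for all $i\in A$. In the discrete conjunctive Bayesian network, the corresponding probabilities satisfy $q(A\cup B)\,q(A\cap B)=q(A)\,q(B)$ for ideals $A$ and $B$. These are the relations of \citet{Hibi}, and together with $q(\emptyset)=1$ they generate all invariants of that model \citep{BES}. In this section, we show that they become inequalities in continuous time.

A nonnegative function $H$ on a product of totally ordered sets is \emph{log-supermodular} if $H(x\vee x')H(x\wedge x')\ge H(x)H(x')$ for all $x,x'$. Products of such functions are log-supermodular. Integrating out a real variable also preserves the property. This is a standard consequence of the four functions theorem \citep{AD,KR}.

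Because of the maxima $M_i$, the density of $X$ need not be log-supermodular. Its distribution function is, even when the starting time is included as a variable.

\begin{lem}\label{lem:lsm}
The function $H(x_0,u)=\Prob(x_0+X_i\le u_i\text{ for all }i)$ is log-supermodular on $\rr\times(\rr\cup\{\infty\})^n$.
\end{lem}

\begin{proof}
By taking limits, we may assume that $u$ is finite. Label the mutations according to a linear extension, and put $m_i(x)=\max\{x_k:k=0\text{ or }k\prec i\}$. Given $x_0,\dots,x_r$, generate $x_i=m_i(x)+Z_i$ for $i>r$, and let $V_r(x_0,\dots,x_r;u)$ be the probability that $x_i\le u_i$ for all $i\in[n]$. Each $V_r$ is nonincreasing in $x_0,\dots,x_r$, and $V_0=H$. The function $V_n$ is the indicator of a sublattice, so it is log-supermodular.

Suppose that $V_r$ is log-supermodular, and write $x=(x_0,\dots,x_{r-1})$. By \eqref{eq:lc}, $g_r(z-y)$ is log-supermodular in $(z,y)$. Hence
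\[
U(x,y;u)=\int V_r(x,z;u)\,g_r(z-y)\,dz=\bbe\,V_r(x,y+Z_r;u)
\]
is log-supermodular, and it is nonincreasing in $y$. We have $V_{r-1}(x;u)=U(x,m_r(x);u)$. Put $y=m_r(x)$ and $y'=m_r(x')$. Then $m_r(x\vee x')=y\vee y'$ and $m_r(x\wedge x')\le y\wedge y'$, so
\begin{align*}
&V_{r-1}(x\vee x';u\vee u')\,V_{r-1}(x\wedge x';u\wedge u')\\
&\qquad\ge U(x\vee x',y\vee y';u\vee u')\,U(x\wedge x',y\wedge y';u\wedge u')\\
&\qquad\ge V_{r-1}(x;u)\,V_{r-1}(x';u').
\end{align*}
The claim follows by downward induction on $r$.
\end{proof}

In particular, if $u\le u'$, then
\begin{equation}\label{eq:mono}
H(-t,u)/H(-t,u')\quad\text{is nondecreasing in } t
\end{equation}
wherever the denominator is positive.

\begin{thm}\label{thm:hibi}
For all $A,B\subseteq[n]$, we have $q(A\cup B)\,q(A\cap B)\ge q(A)\,q(B)$.
\end{thm}

\begin{proof}
Let $q_t$ denote $q$ conditional on $T=t$. Then $q_t(A)=H(-t,u)$, where $u_i=0$ for $i\in A$ and $u_i=\infty$ otherwise. Put $I=A\cap B$, $\varphi(t)=q_t(A)/q_t(I)$, and $\psi(t)=q_t(B)/q_t(I)$. Lemma~\ref{lem:lsm} gives $q_t(A\cup B)\ge q_t(I)\varphi(t)\psi(t)$, and $\varphi$ and $\psi$ are nondecreasing by \eqref{eq:mono}. The difference of the two sides in the theorem is $\frac12\iint K(s,t)\,\mu(ds)\mu(dt)$, where
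\begin{equation}\label{eq:kernel}
\begin{split}
K(s,t)&=q_s(A\cup B)q_t(I)+q_t(A\cup B)q_s(I)-q_s(A)q_t(B)-q_t(A)q_s(B)\\
&\ge q_s(I)q_t(I)\,(\varphi(t)-\varphi(s))(\psi(t)-\psi(s))\ \ge\ 0 .
\end{split}
\end{equation}
This proves the theorem.
\end{proof}

To avoid genericity assumptions we need strict inequalities. For an event $C$, let $\det(j,m;C)$ be the determinant of the $2\times2$ table of the probabilities $\Prob(C,\,G_j=a,\,G_m=b)$. It equals $\Prob(C)^2\,\Cov(G_j,G_m\mid C)$.

\begin{cor}\label{cor:present}
If $j$ and $m$ are distinct and not in $\dn l$, then $\det(j,m;G_l=1)>0$.
\end{cor}

\begin{proof}
Take $A=\{l,j\}$ and $B=\{l,m\}$ above. Since $Z_j$ is independent of $(M_j,X_l)$,
\[
\varphi(t)=\int_0^t g_j(z)\,\Prob(M_j\le t-z\mid X_l\le t)\,dz .
\]
For $t>z$, the conditional probability is positive, and it is nondecreasing in $t$ by \eqref{eq:mono}. The range of integration grows with $t$, so $\varphi$ is strictly increasing. So is $\psi$, and hence $K(s,t)>0$ for $s\ne t$.
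\end{proof}

Conditioning on the absence of a mutation can create negative correlation between two of its predecessors. The next lemma covers the cases that we need. When all three mutations are minimal, it is a strict form of an inequality of \citet{HR}.

\begin{lem}\label{lem:absent}
Let $y,k,m$ be distinct, with $y$ and $k$ minimal and $\dn m\subseteq\{k,m\}$. Then $\det(y,k;G_m=0)>0$.
\end{lem}

\begin{proof}
If $m$ is minimal, the three mutations are independent given $T$, and the determinant is
\begin{equation}\label{eq:three}
\iint_{s<t}(F_y(t)-F_y(s))(F_k(t)-F_k(s))\,\bar F_m(s)\bar F_m(t)\,\mu(ds)\mu(dt)>0 .
\end{equation}
For the other case, put $b=\Prob(G_y=1\mid G_k=0)$. For every bounded function $\Phi$,
\begin{equation}\label{eq:w}
\bbe\bigl[(G_y-b)\,G_k\,\Phi(T-X_k)\bigr]=\int_0^\infty w(r)\Phi(r)\,dr,
\end{equation}
where $w(r)=\int(F_y(t)-b)\,g_k(t-r)\,\mu(dt)$. Substituting the definition of $b$, we find that $\Prob(G_k=0)\,w(r)$ equals
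\[
\iint_{s<t}(F_y(t)-F_y(s))\bigl[g_k(t-r)\bar F_k(s)-g_k(s-r)\bar F_k(t)\bigr]\mu(ds)\mu(dt).
\]
The bracket is $\int_0^\infty\bigl(g_k(t-r)g_k(s+z)-g_k(s-r)g_k(t+z)\bigr)dz$, which is nonnegative for $r>0$ by \eqref{eq:lc}. Therefore
\begin{equation}\label{eq:wlow}
w(r)\ge\iint_{s<r<t}(F_y(t)-F_y(s))\,g_k(t-r)\bar F_k(s)\,\mu(ds)\mu(dt).
\end{equation}
Thus $w\ge0$ on $(0,\infty)$, and $w>0$ strictly between any two support points of $\mu$. If $\dn m=\{k,m\}$, the determinant is
\[
\Prob(G_k=0)\,\bbe[(G_y-b)G_k(1-G_m)]=\Prob(G_k=0)\int_0^\infty w\bar F_m\,dr>0 . \qedhere
\]
\end{proof}

\section{Identifiability of the Poset}

Our goal in this section is to show that an annihilator of product form reveals an order relation. The idea is that the absence of a predecessor, or the presence of a successor, makes one factor of the product constant. The other factor then lies in the kernel of one of the tables of Section~3, which is impossible. Two configurations escape this argument. We treat them first, by the classical method of matching sign changes \citep{Karlin}.

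\begin{lem}\label{lem:two}
Let $\{i,j\}$ and $\{k,l\}$ be disjoint two-element ideals. If $f=f_i(G_i)f_j(G_j)$ is not almost surely zero, then $\bbe[f\,h(G_k,G_l)]\ne0$ for some $h$.
\end{lem}

\begin{proof}
Put $A(t)=\bbe[f\mid T=t]$ and $B(t)=\bbe[h\mid T=t]$. The two ideals are independent given $T$, so $\bbe[fh]=\int AB\,d\mu$.

We claim that $A$ has at most two zeros in $(0,\infty)$. If $i$ and $j$ are incomparable, $A$ is a product of two functions, each strictly monotone or a nonzero constant. If, say, $j\prec i$, then
\[
A(t)=c_0+c_1\Prob(X_j\le t)+c_2\Prob(X_i\le t)
\]
with $(c_0,c_1,c_2)\ne0$. Its derivative is $g_j(t)(c_1+c_2\gamma(t))$, where
\[
\gamma(t)=\int_0^tg_i(z)\,\frac{g_j(t-z)}{g_j(t)}\,dz
\]
is strictly increasing by \eqref{eq:lc}. Hence $A$ is a nonzero constant, or strictly monotone, or strictly monotone on either side of a single turning point. It has at most two zeros, and if it has two, it changes sign at both.

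Next, given at most two points of $(0,\infty)$, we can choose $h$ so that $B$ changes sign at these points and has no other zeros. For no point, take $h=1$. For one point $t_1$, take $h=G_k-F_k(t_1)$, where $k$ is minimal. For two points and incomparable $k,l$, take $h=(G_k-F_k(t_1))(G_l-F_l(t_2))$. For two points and $k\prec l$, the possible functions $B$ form a three-dimensional space of the kind just described, and we take a nonzero member that vanishes at both points.

Apply this to the points at which $A$ changes sign. Then $AB$ does not change sign and has at most two zeros. Since $\mu$ has at least three support points, $\int AB\,d\mu\ne0$.
\end{proof}

\begin{lem}\label{lem:fork}
Let $y,k,x,m$ be distinct, with $y$ and $k$ minimal, $\dn x=\{k,x\}$, and $\dn m=\{k,m\}$. If $f_x$ and $f_y$ have no zeros and $f=f_x(G_x)f_y(G_y)$, then $\bbe[f\,h(G_k,G_m)]\ne0$ for some $h$.
\end{lem}

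\begin{proof}
With $b$ and $w$ as in \eqref{eq:w}, write $f_y(G_y)=e_0+e_1(G_y-b)$. Then
\[
\bbe[f(1-G_k)]=e_0\,f_x(0)\,\Prob(G_k=0),
\]
so we may assume that $e_0=0$ and $e_1\ne0$. The function $A(r)=f_x(0)\bar F_x(r)+f_x(1)F_x(r)$ is strictly monotone or a nonzero constant. If it has a zero $r_0>0$, put $h=G_k(G_m-F_m(r_0))$ and $B=F_m-F_m(r_0)$. Otherwise, put $h=G_k$ and $B=1$. Given $T$ and $X_k$, the variables $G_y,G_x,G_m$ are independent, so \eqref{eq:w} gives $\bbe[fh]=e_1\int_0^\infty wAB\,dr$. This is nonzero, because $AB$ does not change sign and has at most one zero.
\end{proof}

\begin{prop}\label{prop:key}
Let $n\ge5$ and $i\not\preceq j$. If $f=f_i(G_i)f_j(G_j)$ is an annihilator with $f_i(0)f_j(1)\ne0$, then $(i,j)$ is exceptional.
\end{prop}

\begin{proof}
We use the following observation repeatedly. Let $C$ be one of the events $\{G_m=0\}$ and $\{G_m=1\}$, where either $m$ is outer or $f$ vanishes off $C$. Suppose that on $C$ the function $f$ is a nonzero multiple of $f_y(G_y)$, with $y\in\{i,j\}$. Then
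\begin{equation}\label{eq:star}
\det(y,k;C)=0\quad\text{for every outer }k\ne m,
\end{equation}
because the nonzero vector $(f_y(0),f_y(1))$ lies in the left kernel of the table. There are three cases.

\smallskip
\emph{Case 1: $f_j(0)=0$.} By \eqref{eq:star}, $\det(i,k;G_j=1)=0$ for all outer $k$. Since $i\notin\dn j$, Corollary~\ref{cor:present} shows that all outer mutations lie in $\dn j$. This is (E1).

\smallskip
\emph{Case 2: $f_i(1)=0$.} Now $\det(j,k;G_i=0)=0$ for all outer $k$. The ideal $R=P\setminus\up i$ contains $j$. If $R=\{j\}$, then (E2) holds, so assume that $R$ is larger.

If some $k\in R\setminus\{j\}$ were comparable with $j$, one off-diagonal entry of the table would be zero. Both diagonal entries are positive, because $\emptyset$ and $R$ are ideals, so the determinant would not vanish. Hence $j$ is minimal, all successors of $j$ lie in $\up i$, and $R\setminus\{j\}$ is a nonempty ideal.

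Let $k$ be any minimal mutation other than $i$ and $j$. There is one in $R\setminus\{j\}$. Suppose that $i$ has predecessors other than $j$ and $k$, and let $m$ be minimal among them. Then $m\in R\setminus\{j\}$, so $\dn m\subseteq\{k,m\}$. Since $G_m=0$ forces $G_i=0$, \eqref{eq:star} gives $\det(j,k;G_m=0)=0$, contradicting Lemma~\ref{lem:absent}. Thus $\dn i\subseteq\{i,j,k\}$. If this inclusion were strict, the same lemma would give $\det(j,k;G_i=0)>0$. So $\dn i=\{i,j,k\}$.

As $k$ was arbitrary, $j$ and $k$ are the only minimal mutations. Every successor of $j$ lies in $\up i\subseteq\up k$, and (E3) follows.

\smallskip
\emph{Case 3: $f_i$ and $f_j$ have no zeros.} Write $\{x,y\}=\{i,j\}$, in either order. Suppose that $l$ is an outer successor of $x$. If also $y\prec l$, then $f$ is a nonzero constant on $\{G_l=1\}$, which is impossible for an annihilator. So $y\notin\dn l$, and \eqref{eq:star} and Corollary~\ref{cor:present} give $\dn l=P\setminus\{y\}$. Two different outer mutations with this property would precede each other. Hence at most one outer mutation $l$ is a successor of $i$ or $j$. The ideal
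\[
W=P\setminus(\up i\cup\up j)
\]
therefore has at least $n-3\ge2$ elements, and $W\subseteq\dn l$ if $l$ exists.

If neither $i$ nor $j$ has a predecessor in $W$, then neither is preceded by $l$, and $\{i,j\}$ is an ideal. Since $W$ contains a two-element ideal, this contradicts Lemma~\ref{lem:two}. So we may choose the notation so that $W\cap\dn x\ne\emptyset$.

Let $m\in W\cap\dn x$. We claim that $y$ is minimal. Otherwise $y$ has an outer predecessor $m'$, where we take $m'=m$ if $x\prec y$. Then $f$ is a nonzero constant on $\{G_m=G_{m'}=0\}$, which is impossible. Now \eqref{eq:star} gives $\det(y,k;G_m=0)=0$ for all outer $k\ne m$. By Lemma~\ref{lem:absent}, there is no minimal $k\notin\{y,m\}$ with $\dn m\subseteq\{k,m\}$.

This holds for every $m\in W\cap\dn x$. Hence the ideal $W\cap\dn x$ contains no two-element ideal, and so it consists of a single minimal mutation, which we now call $k$. It also follows that $y$ and $k$ are the only minimal mutations. Since $|W|\ge2$, the mutation $l$ does not precede $x$. Thus $\dn x$ is $\{k,x\}$ or $\{k,y,x\}$.

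In the first case, a minimal element $m$ of $W\setminus\{k\}$ has $\dn m=\{k,m\}$, contradicting Lemma~\ref{lem:fork}. In the second case $y\prec x$, so $(x,y)=(i,j)$. The only possible successor of $j$ besides $i$ is $l$, which lies above $k$ and has $n-2\ge3$ predecessors. Hence (E3) holds.
\end{proof}

The certificate of a relation also reveals two error probabilities.

\begin{cor}\label{cor:unique}
Let $n\ge5$ and $i\prec j$, and suppose that $(j,i)$ is not exceptional. Then $(1-\beta_i,\alpha_j)$ is the only point that certifies $(i,j)$.
\end{cor}

\begin{proof}
Let $(c,d)$ certify $(i,j)$, and take $f$ from Proposition~\ref{prop:test}. Put $u=f_i(1)=1-\beta_i-c$ and $v=f_j(0)=\alpha_j-d$. Proposition~\ref{prop:key}, applied to $(j,i)$, gives $uv=0$. Since $(1-G_i)G_j=0$,
\begin{equation}\label{eq:mean}
\bbe f=uv+u\,\kappa_j\Prob(G_j=1)-v\,\kappa_i\Prob(G_i=0).
\end{equation}
As $\bbe f=0$, both $u$ and $v$ vanish.
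\end{proof}

\begin{thm}\label{thm:main}
Consider hidden CBNs on $n\ge5$ mutations.
\begin{enumerate}
\item Every relation of $P$ is certified, and every certified pair is a relation of $P$ or is exceptional.
\item If $P$ has no dominant mutation, then every hidden CBN with the same four-locus marginals has poset $P$.
\item Any two hidden CBNs with uniform errors and the same four-locus marginals have the same poset. If this poset has a relation, they also have the same $\alpha$ and $\beta$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (1) follows from Propositions~\ref{prop:test} and~\ref{prop:key}.

In (2), the certified pairs are exactly the relations of $P$. The poset $P'$ of the second model is therefore contained in $P$. So $P'$ has no dominant mutation, and it too equals the set of certified pairs.

For (3), call three ordered pairs a \emph{claw} if, ignoring direction, they join one mutation to three different others. Suppose that a single point $(c,d)$ certifies a claw. Consider either model. By Lemma~\ref{lem:graph}, one of the three pairs is exceptional in neither direction. This pair is a relation by (1), so $(c,d)=(1-\beta,\alpha)$ by Corollary~\ref{cor:unique}. Then for all $i\ne j$,
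\begin{equation}\label{eq:pair}
\bbe[(c-Y_i)(Y_j-d)]=(1-\alpha-\beta)^2\,\Prob(G_i=0,\,G_j=1),
\end{equation}
which vanishes exactly when $i\prec j$. So the two models have the same errors and the same poset.

Now suppose that no point certifies a claw. In each model, $(1-\beta,\alpha)$ certifies all relations, so neither poset has a dominant mutation. The posets agree by (2), and any relation determines $\alpha$ and $\beta$ by Corollary~\ref{cor:unique}.
\end{proof}

\begin{rmk}
Part (1) fails for a sampling time with only two values $t_1<t_2$. If $P$ has no relations, then $c=\bbe[Y_i\mid T=t_2]$ and $d=\bbe[Y_j\mid T=t_1]$ certify $(i,j)$.
\end{rmk}

\section{Model Selection}

In this section, we turn the test into an algorithm. The input consists of $N$ independent copies of $Y$ and a failure probability $\rho\in(0,1)$. To bound $N$, we need a measure of how far the model is from being degenerate. Let $\mu_0$ be the distribution $\Exp(1)$.

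\begin{defn}
Let $0<\delta\le1/2$. A hidden CBN is \emph{$\delta$-regular} if
\begin{enumerate}
\item $Z_i\sim\Exp(\lambda_i)$ with $\delta\le\lambda_i\le1/\delta$, and $\kappa_i\ge\delta$, for all $i$;
\item $\mu\ge\delta\mu_0$ as measures;
\item under the sampling distribution $\mu_0$, we have $\Prob(G_j=1)\ge\delta$ for all $j$, and $\Prob(G_i=0,G_j=1)\ge\delta$ whenever $i\not\preceq j$.
\end{enumerate}
\end{defn}

Condition (2) allows a fraction $1-\delta$ of the sampling times to have an arbitrary distribution. Condition (3) says that genotypes which refute a false relation are not too rare. For rates in a fixed compact range and a bounded number of predecessors per mutation, it holds with $\delta$ independent of $n$, although $J(P)$ is exponentially large. A $\delta$-regular model is also $\delta'$-regular for all $\delta'\le\delta$.

The algorithm has three steps.
\begin{enumerate}
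\item[1.] Put $\varepsilon=\sqrt{\log(2n^4/\rho)/(2N)}$. Compute the sample means of all products of at most four of the $Y_k$. They give the sample means $\bar Y_k$ and the sample version $\widehat D_{ij}$ of $D_{ij}$.
\item[2.] For all multiples $c,d\in[0,1]$ of $\varepsilon$, \emph{accept} $(i,j)$ at $(c,d)$ if $c\ge\bar Y_i-2\varepsilon$, $d\le\bar Y_j+2\varepsilon$, and $\widehat D_{ij}(c,d)\le6\varepsilon$. Let $\widehat P$ be the set of accepted pairs.
\item[3.] (For uniform errors only.) If a claw is accepted at a single point $(c,d)$, replace $\widehat P$ by the set of pairs $(i,j)$ for which the sample mean of $(c-Y_i)(Y_j-d)$ is less than $\delta^4/2$.
\end{enumerate}
There are $O(N)$ points $(c,d)$, so the algorithm uses $O(n^4N)$ arithmetic operations for every poset. Its analysis rests on a quantitative form of Proposition~\ref{prop:key}.

\begin{prop}\label{prop:quant}
There is an absolute constant $C_1$ with the following property. In a $\delta$-regular model with $n\ge5$, let $i\not\preceq j$, with $(i,j)$ not exceptional. Let $f=f_i(G_i)f_j(G_j)$, where $|f_i|,|f_j|\le1$ and $|f_i(0)f_j(1)|\ge\delta$. Then $|\bbe[fh]|\ge\delta^{C_1}$ for some function $h$ of two outer variables with $|h|\le1$.
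\end{prop}

\begin{proof}
Call a number \emph{large} if its absolute value is at least $\delta^C$ for an absolute constant $C$. We show that each quantity whose nonvanishing was used in Proposition~\ref{prop:key} is large.

\smallskip
\emph{Probabilities.} By regularity, $\Prob(G_m=1)\ge\delta^2$, and $\Prob(G_k=0,G_m=1)\ge\delta^2$ for $k\not\preceq m$. Since $X_k\ge Z_k$, we also have $\Prob(G_k=G_m=0)\ge\delta/(1+\lambda_k+\lambda_m)$. This covers the diagonal entries in Case~2 and the events on which $f$ is constant in Case~3.

\smallskip
\emph{Corollary~\ref{cor:present}.} The corollary was used only to conclude that $\dn l=P\setminus\{y\}$. So let $y\notin\dn l$ and $\dn l\ne P\setminus\{y\}$. It suffices to find one $m\notin\dn l\cup\{y\}$ for which $\det(y,m;G_l=1)$ is large.

If some such $m$ is comparable with $y$, the determinant is the product of the diagonal entries. These are large by the previous paragraph and Theorem~\ref{thm:hibi}. Otherwise, choose $m\ne y$ minimal in $P\setminus\dn l$. All predecessors of $y$ and $m$ then lie in $\dn l$. Because the kernel \eqref{eq:kernel} is nonnegative, the determinant is at least $\delta^2$ times its value under $\mu_0$, so we may assume that $\mu=\mu_0$.

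For $S\subseteq\{y,m\}$, let $\lambda_S=\sum_{k\in S}\lambda_k$. We claim that
\begin{equation}\label{eq:memory}
\Prob(G_k=0\text{ for all }k\in S\mid G_l=1)=a_S\,\frac{\nu}{\nu+\lambda_S},
\end{equation}
where $a_{\{y,m\}}\ge a_{\{y\}}a_{\{m\}}$ and $\nu$ is $1$ or $1+\lambda_l$. Conditioning on $G_l=1$ multiplies the density of the waiting times by a constant times $e^{-M_l}e^{-Z_l}$, and it makes $T-X_l$ an independent $\Exp(1)$ variable.

If $l$ precedes $y$ or $m$, take $\nu=1$, and let $a_S$ be the conditional probability that $X_k>X_l$ for all $k\in S$. Memorylessness gives \eqref{eq:memory}. One of $a_{\{y\}},a_{\{m\}}$ equals one, so $a_{\{y,m\}}=a_{\{y\}}a_{\{m\}}$.

If $l$ precedes neither, then $M_y,M_m\le M_l$. Take $\nu=1+\lambda_l$. The law of $(X_y,X_m,T)$ given $G_l=1$ is that of $(X_y,X_m,T+\xi)$ given $M_l\le T$, where $\xi\sim\Exp(\nu)$ is independent. So memorylessness gives \eqref{eq:memory}, with $a_S$ the probability, given $M_l\le T$, that $G_k=0$ for all $k\in S$. The inequality for the $a_S$ is Theorem~\ref{thm:hibi} with $A\cap B=\dn l\setminus\{l\}$.

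From \eqref{eq:memory}, the determinant is at least
\[
\Prob(G_y=0,G_l=1)\,\Prob(G_m=0,G_l=1)\,\frac{\lambda_y\lambda_m}{\nu(\nu+\lambda_y+\lambda_m)},
\]
which is large.

\smallskip
\emph{Lemma~\ref{lem:absent}.} On $(0,\delta)$ we have $g_k\ge\delta/e$ and $\bar F_k\ge1/e$ for all $k$, and $\mu$ is at least $\delta/e$ times Lebesgue measure. Restrict the integrals \eqref{eq:three} and \eqref{eq:wlow} to $s<\delta/3$ and $2\delta/3<t<\delta$. This shows that \eqref{eq:three} is large and that $w$ is large on $[\delta/3,2\delta/3]$. So the determinant is large in both cases.

\smallskip
\emph{Lemma~\ref{lem:two}.} The choices of $h$ given by explicit formulas satisfy $|h|\le1$. In the remaining case, scale $h$ so that its largest absolute value on the possible states is one. Then $AB$ is a product of at most four functions $a(t)=\bbe[\phi\mid T=t]$. Here $\phi$ is a function of the state of an ideal that is a chain of one or two mutations. Its values $\phi_0,\phi_1,\dots$ on the successive states have absolute value at most one, and at least one has absolute value at least $\delta$. If the rates along the chain are $\lambda,\lambda'$, then
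\[
a(0)=\phi_0,\quad a'(0)=\lambda(\phi_1-\phi_0),\quad a''(0)=\lambda\lambda'(\phi_2-\phi_1)-\lambda a'(0),
\]
and only the first two formulas are needed for one mutation. So $a^{(r)}(0)$ is large for some $r\le2$.

The rate matrix of the chain has absolute row sums at most $2/\delta$, so $|a^{(r+1)}|\le(2/\delta)^{r+1}$. Hence there are large numbers $\sigma>0$ and $\tau\in(0,\delta)$ such that each factor satisfies $|a^{(r)}|\ge\sigma$ on $[0,\tau]$ for its own $r$. For $r=1,2$, the subset of $[0,\tau]$ on which $|a|\le\zeta$ then has measure $O((\zeta/\sigma)^{1/r})$. Thus $AB$ is large on at least half of $[0,\tau]$. As $AB$ does not change sign, $\int AB\,d\mu$ is large.

\smallskip
\emph{Lemma~\ref{lem:fork}.} Suppose that all values of $f_x$ and $f_y$ are large. Each of $A$ and $B$ is large, or has a large derivative, throughout $[\delta/3,2\delta/3]$. So $\int wAB\,dr$ is large by the same argument. The two expectations in the lemma are $e_0f_x(0)\Prob(G_k=0)$ and $e_1\int wAB\,dr+O(|e_0|)$. Since $|e_0|+|e_1|$ is large, so is one of these expectations.

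\smallskip
To conclude, let $\eta$ be the maximum of $|\bbe[fh]|$ over the allowed $h$. A $2\times2$ table of probabilities with large determinant maps a vector with a large entry to a vector with a large entry. Therefore each contradiction in the proof of Proposition~\ref{prop:key} now exhibits a large value of $\bbe[fh]$. Replacing $f_j(0)$ by zero changes $\eta$ by at most $|f_j(0)|$, so Case~1 shows that $\eta+|f_j(0)|$ is large. Likewise, Case~2 shows that $\eta+|f_i(1)|$ is large. Thus either $\eta$ is large, or all four values of $f_i$ and $f_j$ are large. In the latter event, Case~3 shows that $\eta$ is large.
\end{proof}

\begin{thm}\label{thm:alg}
There is an absolute constant $C$ such that the following holds with probability at least $1-\rho$, for every $\delta$-regular hidden CBN with $n\ge5$ and every
\[
N\ge\delta^{-C}\log(n/\rho).
\]
After Step~2, $\widehat P$ contains all relations of $P$, and its other pairs are exceptional. In particular, $\widehat P=P$ if $P$ has no dominant mutation. If the errors are uniform, then $\widehat P=P$ after Step~3, for every poset $P$.
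\end{thm}

\begin{proof}
By Hoeffding's inequality, with probability at least $1-\rho$ all sample means in Step~1 are within $\varepsilon$ of their expectations. Assume this. Then $|\widehat D_{ij}-D_{ij}|\le4\varepsilon$ on $[0,1]^2$. By the choice of $C$, we may take $\varepsilon$ smaller than any fixed power of $\delta$.

The function $D_{ij}$ is $1$-Lipschitz in each argument. So a relation $i\prec j$ is accepted at the point obtained by rounding $(1-\beta_i,\alpha_j)$ down to multiples of $\varepsilon$.

Conversely, let $(i,j)$ be accepted at $(c,d)$, and define $f$ as in Proposition~\ref{prop:test}. Then $D_{ij}(c,d)\le10\varepsilon$. A function $h(G_k,G_l)$ with $|h|\le1$ is the conditional mean of a multilinear polynomial in $Y_k,Y_l$ with coefficients $O(\delta^{-2})$. Hence
\begin{equation}\label{eq:small}
|\bbe[fh]|=O(\varepsilon\delta^{-2})
\end{equation}
for all such $h$. Also $|f_i(0)|\ge\delta^3-3\varepsilon$ and $|f_j(1)|\ge\delta^4-3\varepsilon$, so $|f_i(0)f_j(1)|\ge\delta^9$. Proposition~\ref{prop:quant}, with $\delta^9$ in place of $\delta$, shows that $(i,j)$ is a relation or is exceptional.

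Now let the errors be uniform, so that all relations are accepted at one point. If Step~3 finds no claw, then $P$ has no dominant mutation and $\widehat P=P$. Otherwise, by Lemma~\ref{lem:graph}, the claw contains a relation $i\prec j$ for which $(j,i)$ is not exceptional. Let $u$ and $v$ be as in Corollary~\ref{cor:unique}. Apply Proposition~\ref{prop:quant} to $(j,i)$, with $\delta^{40}$ in place of $\delta$. Together with \eqref{eq:small}, it gives $|uv|<\delta^{40}$, so one of $|u|,|v|$ is less than $\delta^{20}$. In \eqref{eq:mean}, the coefficients of $u$ and $v$ have absolute value between $\delta^4$ and $1$, and $|\bbe f|\le10\varepsilon$. Hence $|u|,|v|\le\delta^{10}$.

Each sample mean in Step~3 is therefore within $2\delta^{10}+4\varepsilon<\delta^4/2$ of the right side of \eqref{eq:pair}. That number is zero for a relation and at least $\delta^4$ for every other pair.
\end{proof}

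\begin{rmk}
The factor $\log n$ is necessary. Take all rates equal to one, $\mu=\mu_0$, and $\alpha=\beta=1/4$, and consider the $n-1$ posets whose only relation is $1\prec j$. These models are $\delta$-regular for a fixed $\delta$. Each differs from the model without relations only in the conditional law of $Y_j$ given the other loci, so the likelihood ratio of one genotype is at most $3$. Hence any estimator succeeds on one of these posets with probability at most $3^N/(n-1)$.
\end{rmk}

\begin{rmk}
Regularity is needed only for the bound on $N$. For any fixed hidden CBN with $n\ge5$, the conclusion about Step~2 holds for all sufficiently large $N$. Indeed, if a pair satisfies the three conditions for certification up to $O(\varepsilon)$ for arbitrarily small $\varepsilon$, then it is certified, by compactness of $[0,1]^2$.
\end{rmk}

\section{Identifiability of the Rates}

The CT-CBN is also used to put a time scale on progression. In this section, we take $Z_i\sim\Exp(\lambda_i)$ and show that the rates, unlike the order, depend on the assumed sampling distribution.

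\begin{thm}\label{thm:hcbn}
In the model of \citet{Gerstung}, with $T\sim\Exp(1)$, $\alpha=\beta<1/2$, and $n\ge5$, the distribution of $Y$ determines $P$, $\lambda$, and $\alpha$.
\end{thm}

\begin{proof}
Put $\theta_i=\lambda_i/(1+\lambda_i)$. Theorem~\ref{thm:main} determines $P$, and it determines $\alpha$ unless $P$ has no relations. In that case $\Prob(G_1=G_2=0)=1/(1+\lambda_1+\lambda_2)$, which gives
\[
\Cov(G_1,G_2)=\frac{\theta_1\theta_2(1-\theta_1)(1-\theta_2)}{1-\theta_1\theta_2}.
\]
Put $x_i=\bbe Y_i-\alpha=\kappa_i\theta_i$ and $z_i=1-\alpha-\bbe Y_i=\kappa_i(1-\theta_i)$. Then
\[
\frac1{\Cov(Y_1,Y_2)}=\frac1{x_1x_2}+\frac1{x_1z_2}+\frac1{z_1x_2}.
\]
For fixed means of $Y$, the right side is strictly increasing in $\alpha$, so $\alpha$ is again determined. Inverting the errors gives the distribution of $G$. Finally, $\Prob(G_i=1)=\bbe e^{-X_i}=\theta_i\,\bbe e^{-M_i}=\theta_i\,q(\dn i\setminus\{i\})$, which determines $\lambda_i$.
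\end{proof}

\begin{prop}\label{prop:rates}
Fix $P$. For almost every $\lambda$, and every $\lambda'$ sufficiently close to $\lambda$, there is a sampling distribution $\mu'$ with a positive density such that $(\lambda,\mu_0)$ and $(\lambda',\mu')$ give the same distribution of $G$.
\end{prop}

\begin{proof}
Let $p_t^\lambda\in\rr^{J(P)}$ be the distribution of the genotype at time $t$. For an ideal $S$, let $\exit(S)$ be the set of minimal elements of $P\setminus S$, and let $\Lambda_S$ be the sum of their rates. The set $\exit(S)$ determines $S$, so the $\Lambda_S$ are distinct for almost every $\lambda$. Then $p_t^\lambda(S)$ is a linear combination of the functions $e^{-\Lambda_{S'}t}$ with $S'\subseteq S$. The coefficient of $e^{-\Lambda_St}$ is
\[
\prod_{i\in S}\lambda_i\ \sum\ \prod_{r=0}^{|S|-1}\frac1{\Lambda_{S_r}-\Lambda_S},
\]
where the sum is over the saturated chains $\emptyset=S_0\subset\dots\subset S_{|S|}=S$ in $J(P)$. This rational function is positive when the rates in $S$ are much larger than the others. So for almost every $\lambda$ all these coefficients are nonzero, and the coordinates of $p_t^\lambda$ are linearly independent functions of $t$.

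The Gram matrix $\Gamma(\lambda')=\int p_t^{\lambda'}(p_t^{\lambda'})^{\top}\mu_0(dt)$ is then invertible for $\lambda'$ near $\lambda$. Put
\[
v=\Gamma(\lambda')^{-1}\int(p_t^\lambda-p_t^{\lambda'})\,\mu_0(dt),\qquad \mu'(dt)=(1+v^\top p_t^{\lambda'})\,\mu_0(dt).
\]
As $\lambda'\to\lambda$ we have $v\to0$, so the density of $\mu'$ is positive. By construction, $\int p_t^{\lambda'}d\mu'=\int p_t^\lambda\,d\mu_0$. Summing the coordinates shows that $\mu'$ has total mass one.
\end{proof}

\section{Discussion}

Order constraints can be learned from noisy cross-sectional data without knowing when the samples were taken or how often each locus is misread. For posets such as those of Example~\ref{ex:hiv}, no admissible choice of waiting times, sampling distribution, and error probabilities makes a different poset fit the distribution of the data. The time scale is less robust. By Proposition~\ref{prop:rates}, even ratios of rates are generically not determined unless the sampling distribution is restricted. That result is local, and it does not say how wide the range of compatible rates is.

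The proofs assume that all mutations in the poset are genotyped, that errors are independent between loci, and that the sampling time is independent of the waiting times. The last assumption is doubtful when progression itself triggers diagnosis. True relations remain certified in that case, because Proposition~\ref{prop:test} needs only that the genotype is an ideal, but false relations are no longer excluded by our argument.

We have not optimized the exponent in Theorem~\ref{thm:alg} or tested the algorithm on data, and the theorem gives no assurance for cohorts of a few dozen patients. Example~\ref{ex:swap} shows that some exceptional pairs are truly ambiguous under locus-specific errors. We have not determined exactly which ones are.

\end{document}
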